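# How Smooth Must a Markov Decision Process Be for an SPSA Actor to Converge?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many derivatives the costs and transition probabilities of a discounted Markov decision process need in order that a slightly biased actor end up near the Kuhn–Tucker policies. Let there be $s$ states and $N$ action coordinates per state. For $N=1$, one derivative suffices for every $s$, and the limiting Kuhn–Tucker residual is at most linear in the bias. For $N\ge2$, the number required lies between $(N-1)\lfloor s/(15\log s)\rfloor$ and $Ns$. The bias of simultaneous perturbation stochastic approximation (SPSA) is itself enough to cause failure. For every $r$ there is a $C^r$ model with two-dimensional actions in which the SPSA actor, given exact values and arbitrarily small perturbations, keeps leaving a fixed neighborhood of the Kuhn–Tucker set.**

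***Index Terms*—Actor–critic algorithms, biased stochastic approximation, Markov decision processes, Morse–Sard theorem, SPSA.**

## I. Introduction

Simulation-based methods for Markov decision processes (MDPs) often work with biased gradients. An example is SPSA [11] with a fixed perturbation size $\delta$, whose bias is small but permanent. The guarantee usually sought is that a small bias leaves the iterates close to the Kuhn–Tucker points.

In [2], Bhatnagar and Kumar state such a guarantee for an actor–critic scheme with $s$ states, an $N$-dimensional box of actions in each state, and $C^1$ data. Their argument first replaces the critic by the true value function. It then uses the sum of the values as a strict Lyapunov function for the unbiased dynamics.

A strict Lyapunov function does not by itself withstand a permanent bias. In [13], Whitney constructed functions that are not constant on a connected set of critical points, and an arbitrarily weak push can move an iterate uphill along such a set. Accordingly, gradient flows can have chain recurrent points that are not critical [6]. The standard way to exclude this [1] is the Morse–Sard theorem [9], which asks for as many derivatives as there are variables.

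In [12], Tadić and Doucet quantify the effect of a bias $\eta$ on unconstrained gradient search in $n$ variables. With $r>n$ derivatives, the limiting gradient is $O(\eta^{(r-n)/(2r-2)})$, and for analytic objectives it is $O(\eta^{1/2})$. In [3], bounds of Hölder type are obtained for nonsmooth semialgebraic objectives. Counterexamples for merely Lipschitz objectives appear in [4].

For the model of [2], these results leave a wide gap. A Whitney function used as the cost of one state can be $C^{N-1}$ but not $C^N$, whereas the Morse–Sard argument needs $Ns$ derivatives. Since states interact only linearly, through the Bellman equation, one might expect the true requirement to depend on $N$ alone. In this note we show that this is so only for scalar actions.

1. For $N=1$, $C^1$ data suffice for every $s$, and the limiting Kuhn–Tucker residual is $O(\eta)$ (Theorem 1). This exponent is better than the one [12] gives for general analytic objectives. The flow control model of [2] has $N=1$.
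2. For $N\ge2$, the required number of derivatives is $Ns$ up to a factor $O(\log s)$ (Theorem 2).
3. Already for $N=2$, no finite degree of smoothness independent of $s$ ensures convergence of the SPSA actor, even with an exact critic (Theorem 3).

The mechanism is a ratchet. A state ties its value to that of another state while the latter rises, and releases it while it falls. It switches only when the two options cost the same, so every switch takes place along critical points. A scalar action allows a bounded amount of such switching. Two action coordinates allow enough to build an infinite cascade on finitely many states. The nesting of ever smaller cubes is in the spirit of [13], and the forward and backward recursion resembles that of Klee and Minty [8].

Section II fixes the setting, and Section III proves the positive results. The ratchet is built in Section IV and applied in Section V. Section VI concludes.

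## II. Framework and Algorithm

The state space $S$ has $s$ elements, and each action set $A(i)\subset\mathbb R^N$ is a compact box with nonempty interior. The transition probabilities are $p(i,j,a)$, the costs are $K(i,a,j)\ge0$, and the discount factor $\alpha\in(0,1)$ is fixed. We call the MDP $C^r$ if $p$ and $K$ are $C^r$ in $a$. We write $\|\cdot\|$ for the sup norm, in which all distances are measured, and $|\cdot|$ for the Euclidean norm.

*Assumption (A):* The MDP is $C^1$.

A policy is a vector $\pi=(a_i)_{i\in S}$ with $a_i\in A(i)$. Its discounted value is $V_\pi$, and $W(\pi)=\sum_iV_\pi(i)$. Let $p_i(a)$ be the row vector $p(i,\cdot,a)$, let $P_\pi$ have rows $p_i(a_i)$, and put

$$Q_i(a,v)=\sum_jp(i,j,a)\big(K(i,a,j)+\alpha v_j\big),\qquad q_i(\pi)=\nabla_aQ_i(a_i,V_\pi),\qquad G_\pi=(I-\alpha P_\pi)^{-1}.$$

The matrix $G_\pi$ is nonnegative, has row sums $1/(1-\alpha)$, and has diagonal entries at least one. We recall the performance difference identity (see, e.g., [7]).

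*Lemma 1:* For every $v\in\mathbb R^s$,

$$V_\pi-v=G_\pi\big(Q_i(a_i,v)-v_i\big)_{i\in S}.\tag{1}$$

In particular, $\nabla_{a_i}V_\pi(k)=G_\pi(k,i)\,q_i(\pi)$.

*Proof:* We have $V_\pi(i)-v_i=Q_i(a_i,v)-v_i+\alpha p_i(a_i)(V_\pi-v)$, which is (1). Now differentiate (1) in $\pi$ and then set $v=V_\pi$. ■

Let $\operatorname{res}(\pi)$ be the least $\kappa\ge0$ such that $q_i^j(\pi)\le\kappa$ whenever $a_i^j$ is above its lower limit, and $q_i^j(\pi)\ge-\kappa$ whenever $a_i^j$ is below its upper limit. The Kuhn–Tucker set is $M=\{\operatorname{res}=0\}$, and $M^\epsilon$ is its open $\epsilon$-neighborhood. Since $\operatorname{res}$ is lower semicontinuous on a compact set, each $M^\epsilon$ contains $\{\operatorname{res}\le\kappa\}$ for some $\kappa>0$.

Fix positive step sizes with $\sum c(n)=\infty$ and $\sum c(n)^2<\infty$. Let $\Gamma$ denote coordinatewise projection onto the action sets, and let the $\Delta_i^j(n)$ be independent symmetric signs. Put $\pi^1(n)=\Gamma(\pi(n)-\delta\Delta(n))$ and $\pi^2(n)=\Gamma(\pi(n)+\delta\Delta(n))$. The actor of [2], supplied with exact values, is

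$$a_i^j(n+1)=\Gamma\left(a_i^j(n)+c(n)\,\frac{V_{\pi^1(n)}(i)-V_{\pi^2(n)}(i)}{2\delta\Delta_i^j(n)}\right).\tag{2}$$

More generally, an *$\eta$-run* is any sequence of policies satisfying

$$a_i^j(n+1)=\Gamma\Big(a_i^j(n)+c(n)\big[-g_i^j(n)\,q_i^j(\pi(n))+\beta_i^j(n)+\xi_i^j(n)\big]\Big),\tag{3}$$

where $1/2\le g_i^j(n)\le1/(1-\alpha)$, $\limsup_n|\beta_i^j(n)|\le\eta$, and $\sum_nc(n)\xi_i^j(n)$ converges. Its increments tend to zero. We denote its set of limit points by $\Omega$.

The MDP is *robust* if for every $\epsilon>0$ there is an $\eta>0$ such that $\Omega\subset M^\epsilon$ for all $\eta$-runs. Let $r^*(N,s)$ be the least integer $r\ge1$ for which every $C^r$ MDP with these values of $N$ and $s$ is robust.

*Lemma 2:* Let $\omega$ be a common modulus of continuity of the partial derivatives of $\pi\mapsto V_\pi$. If $\delta$ does not exceed any side of any $A(i)$, then (2) is almost surely an $\eta$-run with $\eta=Ns\,\omega(\delta)$.

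*Proof:* The $(k,l)$ coordinate of $\pi^2(n)-\pi^1(n)$ is $2\delta\theta_k^l\Delta_k^l(n)$, where $\theta_k^l\in[1/2,1]$ is determined by $\pi(n)$. By the mean value theorem, the quotient in (2) is within $Ns\,\omega(\delta)$ of

$$-\sum_{k,l}\theta_k^l\,\Delta_k^l(n)\Delta_i^j(n)\,G_{\pi(n)}(i,k)\,q_k^l(\pi(n)).$$

The term $(k,l)=(i,j)$ is the main term of (3). The other terms add up to a bounded martingale difference $\xi_i^j(n)$. ■

*Remark:* The values in (2) may be replaced by estimates whose variance is bounded and whose bias is at most $b$, conditionally on the past and on $\Delta(n)$. This adds $b/\delta$ to $\eta$. Independent simulations stopped at geometric times give $b=0$. We do not examine whether the particular critic recursion of [2] supplies such estimates.

## III. Convergence Analysis

Fix an $\eta$-run and one of its coordinates $u(n)\in[u_-,u_+]$. Write $q$ for the corresponding $q_i^j$, and put $h(n)=-g(n)q(\pi(n))+\beta(n)$ and $c(n,m)=\sum_{l=n}^{m-1}c(l)$. If $h\le\nu$ on $[n,m)$, then

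$$u(m)-u(n)\le\nu\,c(n,m)+o(1),\tag{4}$$

provided that $\nu\ge0$ or that $u$ avoids $u_-$ on $[n,m]$. Here $o(1)\to0$ as $n\to\infty$, uniformly in $m$. Indeed, the projection raises $u$ only by placing it at $u_-$, so we may sum (3) from the last visit to $u_-$, or from $n$ if there is none. The mirror image of (4) also holds.

*Lemma 3:*

(a) Let $n_k\le m_k$, $n_k\to\infty$, $u(n_k)\to u'$ and $u(m_k)\to u''$. If $u''<a<u'$, then some subsequential limit $\pi$ of iterates from the windows $[n_k,m_k]$ has $u$-coordinate $a$ and $q(\pi)\ge-2\eta$. If $u'<a<u''$, the same holds with $q(\pi)\le2\eta$.

(b) Let $u(n)\to a$. If $a<u_+$, some $\pi\in\Omega$ has $q(\pi)\ge-2\eta$. If $a>u_-$, some $\pi\in\Omega$ has $q(\pi)\le2\eta$.

*Proof:* Suppose the first claim of (a) fails. By compactness, there is a small $\kappa>0$ such that $q\le-2\eta-\kappa$ at all times in late windows at which $|u-a|\le\kappa$. At those times $h>0$. The mirror image of (4) then forbids a downward crossing of $[a-\kappa,a+\kappa]$, a contradiction.

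If the first claim of (b) fails, $h$ is eventually bounded below by a positive constant. This contradicts $\sum c(n)=\infty$. The remaining claims are symmetric. ■

The next lemma adapts the classical argument [1], [12] to the projected recursion.

*Lemma 4:* Every $C^{Ns}$ MDP is robust.

*Proof:* A point of $M$ is critical for the restriction of $W$ to the relatively open face that contains it. A real $C^n$ function of at most $n$ variables has a null set of critical values [9]. Hence $W(M)$ is null.

Fix $\bar\pi\notin M$. We claim that, for some $\nu>0$, every sufficiently small ball $U$ about $\bar\pi$ has the following property. If $\eta$ is small and an $\eta$-run stays in $U$ during $[n,m]$, then

$$W(\pi(m))-W(\pi(n))\le-\nu\,c(n,m)+o(1).$$

To see this, apply the mean value theorem and (4), noting that $\partial W/\partial a_i^j$ is a positive multiple of $q_i^j$. A coordinate violating the Kuhn–Tucker condition at $\bar\pi$ contributes at most $-2\nu c(n,m)+o(1)$. Every other coordinate with $q_i^j(\bar\pi)\ne0$ contributes at most $o(1)$. The remaining coordinates contribute at most $\nu c(n,m)+o(1)$ in total when $U$ is small.

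By (4), we also have $\|\pi(m)-\pi(n)\|\le O(c(n,m))+o(1)$. Thus a run cannot stay in $U$ forever. Moreover, at late times, $W$ drops by a fixed amount on every passage inside $U$, in either direction, between its boundary and the concentric ball of half the radius.

Suppose that $\eta_k$-runs with $\eta_k\to0$ have limit points converging to some $\bar\pi\notin M$. By the above, there are $w_1<w_2$ such that, for all large $k$, the $k$th run has $\liminf W<w_1$ and $\limsup W>w_2$. Choose $w\in(w_1,w_2)\setminus W(M)$. In each run, consider the times at which $W$ first reaches or exceeds $w$ after a visit below $w_1$, and let $\pi_k'$ be a limit point along these times.

A subsequence of the $\pi_k'$ converges to some $\pi'$ with $W(\pi')=w$, so $\pi'\notin M$. Take a ball as above about $\pi'$, small enough that $W>w_1$ on it. For large $k$, $W$ drops by a fixed amount between the last entry into this ball and the passage time. So $W$ exceeded $w$ before the passage time, a contradiction. ■

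For scalar actions the Morse–Sard theorem is not needed. Let $\bar A$ be the greatest length of an interval $A(i)$, and put

$$B=\frac s{1-\alpha},\qquad\Lambda=\sum_i\int_{A(i)}\|p_i'(a)\|_1\,da,\qquad\Lambda'=\max_{i,a}\|p_i'(a)\|_1,\qquad C_0=8B\bar A\,e^{2B\Lambda}.$$

None of these constants involves the costs.

**Theorem 1:** Let $N=1$ and assume (A). For every $\eta$-run and all $\pi,\pi'\in\Omega$,

$$\|V_\pi-V_{\pi'}\|\le C_0\eta,\qquad\operatorname{res}(\pi)\le(2+\Lambda'C_0)\,\eta.$$

Hence $r^*(1,s)=1$. In particular, given $\epsilon>0$, the recursion (2) has $\Omega\subset M^\epsilon$ almost surely for every sufficiently small $\delta$.

*Proof:* Let $\bar\pi=(\bar a_i)$ maximize $W$ on $\Omega$, and choose times $m_k\to\infty$ with $\pi(m_k)\to\bar\pi$. Put $\bar v=V_{\bar\pi}$ and $D=\max_{\pi\in\Omega}\|V_\pi-\bar v\|$. We show that $D\le C_0\eta/2$, and may assume $D>0$.

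For $t=1,2,\dots$, put $D_t=2^{-t}D$. Let $n_k(t)$ be the last time before $m_k$ at which $\|V_{\pi(n)}-\bar v\|>D_t$. It exists for large $k$ and tends to infinity with $k$. After passing to a diagonal subsequence, the following hold for all $t$ and $i$.

- The policies $\pi(n_k(t))$ converge to some $\pi_t\in\Omega$. Since increments vanish, $\|V_{\pi_t}-\bar v\|=D_t$.
- The convex hulls of $\{a_i(n):n_k(t)\le n\le m_k\}$ converge to an interval $I_i(t)$.

The intervals $I_i(t)$ decrease with $t$. Each contains $\bar a_i$ and the action of $\pi_t$ in state $i$.

Let $\Psi_i(a)=Q_i(a,\bar v)-\bar v_i$, so that $\Psi_i(\bar a_i)=0$. Take $a>\bar a_i$ in the interior of $I_i(t)$. The run crosses $a$ downward during $[n_k(t),m_k]$. Lemma 3(a) therefore gives a policy $\pi$ with action $a$ in state $i$, with $q_i(\pi)\ge-2\eta$ and $\|V_\pi-\bar v\|\le D_t$. Now $\Psi_i'(a)=q_i(\pi)-\alpha p_i'(a)(V_\pi-\bar v)$. Together with the symmetric argument for $a<\bar a_i$, this yields

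$$\operatorname{sign}(a-\bar a_i)\,\Psi_i'(a)\ge-2\eta-D_t\|p_i'(a)\|_1,\qquad a\in I_i(t).\tag{5}$$

Define

$$\Lambda_t=\sum_i\int_{I_i(t)\setminus I_i(t+1)}\|p_i'\|_1,\qquad\Sigma_t=2\eta\bar A+\sum_{l\ge t}D_l\Lambda_l.$$

Integrate (5) from $\bar a_i$, using at each point the largest $l$ for which it belongs to $I_i(l)$. At points that belong to all of these intervals, let $l\to\infty$. We obtain $\Psi_i\ge-\Sigma_t$ on $I_i(t)$.

By (1), every component of $V_{\pi_t}-\bar v$ is at least $-\Sigma_t/(1-\alpha)$. By the choice of $\bar\pi$, these components have a nonpositive sum. Hence $D_t\le B\Sigma_t$ for every $t$, and

$$\Sigma_t=\Sigma_{t+1}+2D_{t+1}\Lambda_t\le(1+2B\Lambda_t)\,\Sigma_{t+1}.$$

Since $\sum_t\Lambda_t\le\Lambda$ and $\Sigma_t\to2\eta\bar A$, we get $\Sigma_1\le2\eta\bar Ae^{2B\Lambda}$. Thus $D=2D_1\le2B\Sigma_1\le C_0\eta/2$, which proves the first bound.

For the second, note that two policies in $\Omega$ with the same action in state $i$ have values of $q_i$ within $\Lambda'C_0\eta$ of each other. If $a_i(n)$ converges, Lemma 3(b) gives the required inequalities for state $i$. Otherwise its limit points fill an interval, and each interior point is crossed infinitely often in both directions. Lemma 3(a) then gives $|\partial_aQ_i(a,V_\pi)|\le(2+\Lambda'C_0)\eta$ for all interior $a$ and all $\pi\in\Omega$. The endpoints follow by continuity in $a$.

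The last assertion follows from Lemma 2. ■

*Remark:* The conclusion of the Morse–Sard theorem can fail under the hypotheses of Theorem 1. Take two absorbing states whose $C^1$ costs have the middle-thirds Cantor set among their critical values. As in [5], $W(M)$ then contains an interval.

## IV. Construction of the Ratchet

From now on $N\ge2$, $d=N-1$, and $r\ge d$ is an integer. Every action set is $[-6,6]^N$, and we write $a=(u,b)$ with $u\in\mathbb R$ and $b\in\mathbb R^d$.

We first describe a convenient way to specify an MDP. State $0$ is absorbing and has no cost. Every other state $i$ has a successor set $S_i\ni0$, with $S_j\subset S_i$ whenever $j\in S_i\setminus\{0\}$. On vectors $v$ with $v_0=0$ we use the affine coordinates

$$x_i=v_i-1-\frac{\alpha}{|S_i|}\sum_{j\in S_i}v_j,\qquad i\ne0.$$

Let $T_i(a,x)$ be affine in the $x_j$ with $j\in S_i\setminus\{0\}$, with coefficients that are $C^r$ in $a$. In terms of $v$, it has the form $t_i(a)+\sum_{j\in S_i\setminus\{0\}}t_{ij}(a)v_j$. Set $K(i,a,\cdot)=1+t_i(a)$ and $p(i,j,a)=1/|S_i|+t_{ij}(a)/\alpha$ for these $j$, and send the remaining mass to state $0$.

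If the coefficients of the $T_i$ are below a threshold depending only on $s$ and $\alpha$, this is a $C^r$ MDP, and

$$Q_i(a,v)-v_i=T_i(a,x)-x_i.\tag{6}$$

Thus the coordinates $x(\pi)$ of $V_\pi$ solve $x_i=T_i(a_i,x)$, and $q_i(\pi)=\nabla_aT_i(a_i,x(\pi))$.

We next build a single ratchet in the cube $\mathcal C=[-4,4]^N$. Let $m$ be even, $J=m^d$, and $\sigma=1/(8m)$. Define

$$\ell_j(y)=j/2\quad(j\text{ even}),\qquad\ell_j(y)=y+(j-1)/2\quad(j\text{ odd}).$$

Then $|\ell_j(y)-\ell_{j-1}(y)|=|y-\iota_j|$, where $\iota_j=0$ for odd $j$ and $\iota_j=1$ for even $j$.

List the grid $\{1/m,\dots,1\}^d$ as $b_1,\dots,b_J$ so that consecutive points are neighbors. We use three kinds of sets.

- The *rest points* are $o_j=(2(-1)^{j+1},b_j)$, for $1\le j\le J$.
- *Leg* $1$ is the segment from $(-5,b_1)$ to $o_1$. For $j\ge2$, leg $j$ goes from $o_{j-1}$ to $o_j$ in two straight pieces, changing first $b$ and then $u$.
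- *Room* $j$ is the cube $\{2+\sigma\le(-1)^{j+1}u\le2+2\sigma,\ \|b-b_j\|\le\sigma/2\}$.

Room $j$ lies within $2\sigma$ of $o_j$, and no other room comes that close to $o_j$. Every room is at distance at least $\sigma$ from every leg.

*Lemma 5:* There is a smooth function $F_m(a,y)=f_m(a)+f(a)y$, with $f_m$ and $f$ supported in the interior of $\mathcal C$, such that the following hold.

(a) The function $f$ does not depend on $m$, and $\|f_m\|_{C^r}=O(m^{r+d})$.

(b) $F_m=\ell_j$ within $2\sigma$ of $o_j$.

(c) Within $2\sigma$ of leg $j$, $F_m(a,\cdot)$ is a convex combination of $\ell_{j-1}$ and $\ell_j$.

*Proof:* Put $b_0=b_1$ and $b_{J+1}=b_J$. The segments $[b_j,b_{j+1}]$, $0\le j\le J$, with $j$ of a given parity are at mutual distance at least $1/m$. Choose smooth $\chi_j(b)$ with $C^r$ norm $O(m^r)$, equal to one within $2\sigma$ of the $j$th segment and to zero beyond $4\sigma$.

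Let $\psi$ increase smoothly from $0$ on $u\le-1$ to $1$ on $u\ge1$. Let $\chi$ be a smooth cutoff supported inside $\mathcal C$ and equal to one on $[-3,3]^N$. All three properties can be read off from

$$F_m=\chi(a)\Big[(1-\psi(u))\sum_{j\text{ even}}\tfrac j2\chi_j(b)+\psi(u)\Big(y+\sum_{j\text{ odd}}\tfrac{j-1}2\chi_j(b)\Big)\Big].\qquad\blacksquare$$

We now distribute infinitely many levels of ratchets among the states $1,\dots,L$, each of which has all of $1,\dots,L$ among its successors. Level $k\ge1$ belongs to the state $\langle k\rangle$ congruent to $k$ modulo $L$. Put

$$L=2+\Big\lceil\frac{14r}d\log\frac{9r}d\Big\rceil,\qquad\lambda=1+\frac d{6r},\qquad\mu_k=\mu^{\lambda^k},\tag{7}$$

where $\mu$ is a large constant. Put also $m_k=2\lceil\mu_k\rceil$, $J_k=m_k^d$ and $R_k=\mu_k^{-3r}$. Then

$$\frac{R_{k+1}}{R_k}=\mu_k^{-d/2},\qquad\theta_k:=\frac{2R_k}{J_kR_{k+1}}\le\mu_k^{-d/2}\le\frac18.$$

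Level $k$ will convert oscillations of size $R_{k+1}$ into a rise of size $R_k$.

A *word* is a finite sequence $w=(j_1,j_2,\dots)$ with $1\le j_l\le J_l$. Its first $l$ letters form $w|l$, which is empty if $l\le0$. A word determines affine functions of $x_1,\dots,x_L$ through

$$z_l=x_l\quad(l\le L),\qquad z_{l+L}=z_l-\frac{2R_l}{J_l}\,\ell_{j_l}\!\Big(\frac{z_{l+1}}{R_{l+1}}\Big).\tag{8}$$

Note that $z_l$ depends only on $w|(l-L)$. Writing $\|z\|_1$ for the sum of the absolute coefficients, we have $\|z_{l+L}\|_1\le\|z_l\|_1+\theta_l\|z_{l+1}\|_1+R_l$. Hence $\|z_l\|_1\le2$ for all $l$ when $\mu$ is large.

To each word $w$ of length $\max(k+1-L,0)$ we assign a *cell* of level $k$, which is a copy of $\mathcal C$ inside $A(\langle k\rangle)$. The cell lies in a *parent room*.

- For $k\le L$, the parent room is $\mathcal C$ itself, and its rest point is $(-5,0)$. We call this point *home*.
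- For $k>L$, the parent room is room $j_{k-L}$ of the level $k-L$ cell of $w|(k+1-2L)$.

Let $\bar m_k$ be the product of the $m_l$ with $l\ge1$ and $k+1-2L<l\le k+1-L$. At most $\bar m_k^d$ words share a parent room. Divide that room into $\bar m_k^N$ equal cubes. Give each word its own cube among the $\bar m_k^d$ that touch the face looking toward the rest point.

Identify this cube with $\mathcal C$ by scaling and translating, and reflecting $u$ if necessary, so that $\{u=-4\}$ lies in that face. Finally, prolong its leg $1$ backward by a straight segment to the rest point of the parent room.

The scale factors are $\rho_k=1/\bar m_k$ for $k\le L$, and $\rho_k=\rho_{k-L}/(64m_{k-L}\bar m_k)$ afterward. Therefore

$$\rho_k^{-1}\le\prod_{1\le l\le k+1-L}64m_l^2\le\prod_{1\le l\le k+1-L}\mu_l^3\le\mu_k^{18(r/d)\lambda^{2-L}}\le\mu_k^{d/(4r)}.\tag{9}$$

The last step uses $\log\lambda\ge d/(7r)$, which gives $\lambda^{L-2}\ge(9r/d)^2$. This is where many states are needed.

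For $i\le L$, define

$$T_i^0(a,x)=\sum_{k:\langle k\rangle=i}\ \sum_{\text{cells of level }k}\frac{2R_k}{J_k}\,F_{m_k}\!\Big(\tilde a,\frac{z_{k+1}(x)}{R_{k+1}}\Big).\tag{10}$$

Here $\tilde a$ is $a$ in the coordinates of the cell, and $z_{k+1}$ is determined by the word of the cell. Cells of one level have disjoint interiors. By Lemma 5(a) and (9), the coefficients contributed by level $k$ therefore have $C^r$ norm

$$O\big(\rho_k^{-r}(R_km_k^r+\theta_k)\big)=O(\mu_k^{-d/4}).$$

So (10) converges in $C^r$, and its coefficients are as small as we wish when $\mu$ is large. In particular, we may assume that each $T_i^0$ is $\frac12$-Lipschitz in $x$.

The next lemma shows that a tiny additional cost can drive the whole cascade. For $H\ge1$, put $\delta_H=\mu_H^{-2}$.

*Lemma 6:* For each $H$ there are smooth maps $\gamma_i:\mathbb R\to[-5,5]^N$ and $e_i:\mathbb R\to[0,R_{H+1}]$, $i\le L$, that are constant on each side of $[-\frac12,\frac12]$, with every $\gamma_i$ starting at home. The functions

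$$Z_i(a,x,t)=x_i-T_i^0(a,x)-e_i(t)$$

have the following properties.

(a) Fix $t$. With at most one exceptional $i$, each $Z_i(\cdot,x,t)$ is constant on the ball $\|a-\gamma_i(t)\|\le2\delta_H$, for every $x$. For the exceptional $i$, there is an $i'\ne i$ such that the oscillation over this ball is at most $\frac18|Z_{i'}(\gamma_{i'}(t),x,t)|$, for every $x$.

(b) Let $x(t)$ be the unique solution of $Z_i(\gamma_i(t),x,t)=0$, $i\le L$. Then $x_1(t)/R_1$ stays within $1/20$ of a nondecreasing function that runs from $0$ to $1$ on $[-\frac12,\frac12]$.

*Proof:* A word $w$ of length $k\le H$ prescribes a *position* for each state $i\le L$. Take the largest $l\le k$ with $\langle l\rangle=i$, and place the action at $o_{j_l}$ in the level $l$ cell of $w|(l+1-L)$. If there is no such $l$, place it at home.

By (9), $2\delta_H<\rho_l/(8m_l)$ for all $l\le H$. Hence the $2\delta_H$-neighborhood of a leg of level $l$, including the prolongation of leg $1$, meets no other cell of level $l$ and no deeper cell. For each enclosing cell, it lies in the region where Lemma 5(b) applies. The coarser levels of (10) thus telescope by (8), with two consequences.

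First, within $2\delta_H$ of the positions of $w$,

$$x_{\langle l\rangle}-T^0_{\langle l\rangle}(a,x)=z_l,\qquad l=k+1,\dots,k+L.\tag{11}$$

Second, if $a$ and $a'$ are within $2\delta_H$ of leg $j$ of a cell of level $k$, Lemma 5(c) gives

$$|T^0_{\langle k\rangle}(a,x)-T^0_{\langle k\rangle}(a',x)|\le\theta_k\,|z_{k+1}-\iota_jR_{k+1}|.\tag{12}$$

We define paths $\mathcal P_k(w)$, for $w$ of length $k-1$, by downward recursion. The path $\mathcal P_{H+1}(w)$ moves no action and raises $e_{\langle H+1\rangle}$ from $0$ to $R_{H+1}$. All other $e_i$ are always zero. For $k\le H$, the path $\mathcal P_k(w)$ starts at the positions of $w$ with $e=0$. For $j=1,\dots,J_k$ it does the following.

1. It moves state $\langle k\rangle$ along leg $j$ of the level $k$ cell of $w|(k+1-L)$.
2. It runs $\mathcal P_{k+1}(w,j)$, forward if $j$ is odd and backward if $j$ is even.

We check inductively that these pieces join up, and that $\mathcal P_k(w)$ ends at the positions of $(w,J_k)$ with $e=0$. For $k=H$ this holds because $J_H$ is even. For $k<H$, an even leg begins at the positions of $(w,j-1,J_{k+1})$. Since $L\ge3$, only the position of state $\langle k\rangle$ depends on the $k$th letter. So the leg ends at the positions of $(w,j,J_{k+1})$, and the backward run leads from there to those of $(w,j)$.

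Let $(\gamma,e)$ be the polygonal path $\mathcal P_1(\emptyset)$, parameterized smoothly by $[-\frac12,\frac12]$ with pauses at its corners.

For states that are not moving, (a) follows from (11). Suppose that state $\langle k\rangle$ is on leg $j$ of level $k$, and let $i'=\langle k+1\rangle$. There are three cases.

- If $j$ is odd, (11) gives $Z_{i'}=z_{k+1}$.
- If $j$ is even and $k<H$, it gives $Z_{i'}=z_{k+1+L}=z_{k+1}-R_{k+1}$, because $j_{k+1}=J_{k+1}$.
- If $j$ is even and $k=H$, then $e_{i'}=R_{H+1}$, and again $Z_{i'}=z_{k+1}-R_{k+1}$.

In each case $Z_{i'}=z_{k+1}-\iota_jR_{k+1}$, so (12) proves (a).

By (a), $x(t)$ does not change along a leg. Let $w$, of length $k$, be the word whose positions were most recently occupied. If $w$ is empty, then $x(t)=0$. Otherwise, (11) shows that $z_{k+1}\in[0,R_{k+1}]$ and $z_{k+2}=\dots=z_{k+L}=0$ at $x(t)$.

For $y\in[0,2]$ we have $\ell_j(y)\ge0$ and $|\ell_j(y)-j/2|\le3/2$. Downward induction in (8) now gives $0\le z_l\le2R_l$ and

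$$\Big|\frac{z_l}{R_l}-\frac{j_l}{J_l}\Big|\le\frac3{J_l}+\frac{2R_{l+L}}{R_l}\le\frac1{20},\qquad l\le k.$$

The first letter $j_1$, taken to be $0$ for the empty word, increases from $0$ to $J_1$ along the path. This proves (b). ■

By (a), $\nabla_aT_i^0(\gamma_i(t),x(t))=0$ for all $i\le L$. Removing the additional costs $e_i$ changes the solution $x$ by at most $2R_{H+1}$. Hence, if $T_i=T_i^0$ for $i\le L$, every policy $\pi$ that uses the actions $\gamma_i(t)$ satisfies

$$|x_1(\pi)-x_1(t)|\le2R_{H+1},\qquad q_i(\pi)=O(R_{H+1})\quad(i\le L).\tag{13}$$

*Remark:* In the MDP with states $0,\dots,L$, a subsequential Hausdorff limit of the paths as $H\to\infty$ is a connected set of policies. On it the gradient of every component of $V_\pi$ vanishes, yet $V_\pi$ is not constant. This is Whitney's phenomenon, produced by data that may be $C^r$ functions of only two variables with $r$ arbitrarily large.

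## V. Nonconvergence for Vector Actions

To force visits away from $M$, we add a *witness* state $*$. It is a successor of no state. The witness and the states $1,\dots,L$ have all states other than $*$ as successors. Put $X=x_1/R_1$, and for a small constant $\nu>0$ let

$$T_*(a,x)=\nu\Big(ux_1-R_1\int_0^u\varphi\Big),\qquad\varphi(u)=\frac12+\frac{3u-u^3}8.$$

We say that a sequence of policies *sweeps* if its increments tend to zero and there are arbitrarily late time windows in which $X$ stays within $1/10$ of a nondecreasing sequence running from $0$ to $1$.

*Lemma 7:* There is an $\epsilon>0$, depending only on the MDP, such that every sweeping sequence has a limit point outside $M^\epsilon$.

*Proof:* Let $u$ be the first action coordinate of the witness. The corresponding component of $q_*$ is $\nu R_1(X-\varphi(u))$. When $-1\le X\le2$, it is negative at $u=-6$ and positive at $u=6$, so the Kuhn–Tucker condition forces $X=\varphi(u)$. By uniform continuity, there is an $\epsilon$ such that $|X-\varphi(u)|<1/20$ on $M^\epsilon\cap\{-0.1\le X\le1.1\}$.

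Suppose a sweeping sequence is eventually in $M^\epsilon$. A late window starts with $\varphi(u)<1/4$, so that $u>2$. It ends with $\varphi(u)>3/4$, so that $u<-2$. Thus $u$ passes close to $1$, where $X\ge0.7-o(1)$, and later close to $-1$, where $X\le0.3+o(1)$. But $X$ cannot fall by more than $0.2$ within a window. ■

**Theorem 2:** Let $N\ge2$, $r\ge N-1$ and $s\ge L+2$, with $L$ as in (7). There is a $C^r$ MDP with $s$ states that has a $0$-run, with $\xi=0$, for which $\Omega\not\subset M$. Consequently, for all $N,s\ge2$,

$$(N-1)\Big\lfloor\frac s{15\log s}\Big\rfloor<r^*(N,s)\le Ns.$$

*Proof:* Use the states $0,1,\dots,L,*$, with $T_i=T_i^0$ for $1\le i\le L$. Give any further states $S_i=\{0\}$ and $T_i=0$.

For $H=1,2,\dots$ in turn, move the actions of the states $1,\dots,L$ along the path of Lemma 6 and back home, with increments of size at most $c(n)/H$. Each round trip can be completed because $\sum c(n)=\infty$. By (13), this motion has the form (3) with $g=1$, $\xi=0$ and $\beta(n)\to0$. Let the other states follow (3) with $g=1$ and $\beta=\xi=0$. The resulting sequence sweeps, by (13) and Lemma 6(b), so Lemma 7 applies.

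For the lower bound we may assume that $k=\lfloor s/(15\log s)\rfloor\ge1$. Then $s>10$, so $s\ge15k\log s>34k$. It follows that $\log s\ge1+\log9k$ and $s\ge15k\log9k+15$. This is at least $L+2$ for $r=k(N-1)$. The upper bound is Lemma 4. ■

The bias in Theorem 2 was chosen by an adversary. We now show that SPSA can supply it. We use the fact that a central difference cannot detect a function taking the same value at all perturbed points; see [10] for the finite-width response of SPSA in general.

**Theorem 3:** Let $N=2$ and $r\ge1$. There are a $C^r$ MDP with $5L+3=O(r\log2r)$ states and an $\epsilon>0$ with the following property. For every large $H$ there is an initial policy from which (2), with $\delta=\delta_H$, has a limit point outside $M^\epsilon$ with probability at least $1-1/H$.

Since $\delta_H\to0$, no threshold on $\delta$ ensures convergence to $M^\epsilon$. Adding action coordinates that have no effect extends the result to every $N\ge2$.

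*Proof:* We add states that generate a slow signal which guides the ratchet along the path of Lemma 6. We then show that the iterates follow it forever.

*Step 1: The model.* Add a *clock* state $\diamond$ with $S_\diamond=\{0\}$. For each $i\le L$, add four *signal* states $h=i1,\dots,i4$ with $S_h=\{0,\diamond\}$. For $1\le i\le L$, let $T_i=T_i^0+U_i$, where

$$U_i(a,x)=\nu\big(|a|^2x_{i1}-2a\cdot(x_{i2},x_{i3})+x_{i4}\big).$$

The functions $T_\diamond$ and $T_h$ are sums with one term for each large $H$. Fix $H$, put $\delta=\delta_H$ and $\bar R=2R_{H+1}/\nu$, and take $\gamma$ and $e$ from Lemma 6. Three small parameters $\vartheta,\tau,\kappa$ will be chosen in this order, each depending on $H$ and on its predecessors. Set

$$\big(\Phi_{i1},(\Phi_{i2},\Phi_{i3}),\Phi_{i4}\big)=\frac1{\nu\bar R}\big(\vartheta,\ \vartheta\gamma_i,\ \vartheta|\gamma_i|^2+e_i\big).$$

For small $\vartheta$, these functions of $t$ take values in $[-1,1]$. Let $\Theta\ge1$ be a common Lipschitz constant for them.

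At the action $a=\delta(\zeta/8+\Delta)$, where $\zeta=(\zeta',\zeta'')\in[-2,2]^2$ and $\Delta\in\{\pm1\}^2$, define

$$\begin{aligned}T_\diamond&=\bar R\zeta'-\tfrac18\kappa^2\delta^2\,\Delta\cdot(-\zeta'',\ \zeta'),\\ T_h&=\bar R\zeta''-\tfrac18\kappa\delta^2\,\Delta\cdot\big(x_\diamond/\bar R-\zeta',\ \Phi_h(\zeta')-\zeta''\big).\end{aligned}\tag{14}$$

Extend these formulas with a fixed smooth cutoff in $\zeta$, equal to one on $[-2,2]^2$ and supported in $(-4,4)^2$. The resulting terms are supported in $\delta/2<\|a\|<3\delta/2$, and these sets are disjoint for distinct large $H$.

For small $\kappa$, their coefficients have $C^r$ norm $O(\bar R\delta^{-r})=O(\mu_H^{-r})$, uniformly in $H$. Summing over all sufficiently large $H$ therefore gives a $C^r$ MDP. From here on, implied constants may depend on $H$.

*Step 2: The errors.* Write the current actions of the clock and the signal states as $\delta\zeta_\diamond/8$ and $\delta\zeta_h/8$. Identify $\mathbb R^2$ with $\mathbb C$, and put

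$$\Pi_n=\prod_{l<n}\big(1+\mathrm i\kappa^2c(l)\big),\qquad t_n=-\operatorname{Re}\Pi_n.$$

For small $\kappa$ we have $1\le|\Pi_n|\le1.1$, and the argument of $\Pi_n$ increases to infinity in vanishing steps. Moreover, $t_{n+1}-t_n=\kappa^2c(n)\operatorname{Im}\Pi_n$. Hence $t_n$ rises monotonically from below $-\frac12$ to above $\frac12$ infinitely often.

The *errors* at time $n$ are the real components of

$$\frac8\tau\Big(\frac{\zeta_\diamond}{\Pi_n}+1\Big),\qquad\frac{\zeta_h'-t_n}\tau,\qquad\frac{\zeta_h''-\Phi_h(t_n)}{4\Theta\tau},\qquad\frac{a_i-\gamma_i(t_n)}\delta\quad(1\le i\le L).$$

Start with all errors equal to zero. Given $\varepsilon'>0$, we claim that the parameters can be chosen so that, whenever all errors lie in $[-1,1]$, each error $E$ has two properties.

(i) Its next increment is at most $\varepsilon'c(n)$ in absolute value.

(ii) If $|E|\ge\frac12$, the conditional mean of that increment is zero or has the sign of $-E$.

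Assume that all errors lie in $[-1,1]$. For small $\tau$, all the $\zeta$'s lie in $[-2,2]^2$, so the perturbed policies meet only the terms (14) for our $H$. No projection is active in the clock, signal or ratchet states, and the witness does not affect their values.

*Step 3: The clock and the signals.* We have $V(\diamond)=1+x_\diamond$ and $V(h)=1+x_h+\frac\alpha2V(\diamond)$. The first terms in (14) do not depend on $\Delta$, so they cancel in (2). Substitution shows that the increment of $\zeta_\diamond$ is $O(\kappa^2)c(n)$, with mean $\mathrm i\kappa^2c(n)\zeta_\diamond$. Likewise, the increment of $\zeta_h$ is $O(\kappa)c(n)$, with mean

$$\kappa c(n)\big(\zeta_\diamond'-\zeta_h',\ \Phi_h(\zeta_h')-\zeta_h''\big).$$

The clock errors thus have mean increment zero. Also, $|\zeta_\diamond'-t_n|\le\tau/4$ and $|\Phi_h(\zeta_h')-\Phi_h(t_n)|\le\Theta\tau$. So a coordinate of $\zeta_h$ whose error has size at least $\frac12$ moves toward its target, in the mean, by at least $\kappa\tau c(n)/4$. The target moves by $O(\Theta\kappa^2)c(n)$. Properties (i) and (ii) follow for small $\kappa$.

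*Step 4: The ratchet states.* Let $\hat\pi=(\hat a_i)=\Gamma(\pi(n)+\delta\Delta)$ for any choice of signs $\Delta$, and let $x=x(\hat\pi)$. Then $x_h=\bar R\Phi_h(t_n)+O(\Theta\tau+\kappa)$. For small $\tau$ and $\kappa$, it follows that

$$\big|U_i(a,x)-\vartheta|a-\gamma_i(t_n)|^2-e_i(t_n)\big|\le\vartheta^2\qquad\text{for all }a\in A(i).\tag{15}$$

Since $\|\hat a_i-\gamma_i(t_n)\|\le2\delta$, the equations $x_i=T_i(\hat a_i,x)$ give

$$|Z_i(\hat a_i,x,t_n)|\le8\vartheta\delta^2+\vartheta^2,\qquad1\le i\le L.\tag{16}$$

By Lemma 6(a), $x(t_n)$ solves $Z_i(\hat a_i,\cdot,t_n)=0$ for all these $i$, whatever $\Delta$ is. As the $T_i^0$ are $\frac12$-Lipschitz in $x$, we get $x_i=x_i(t_n)+O(\vartheta)$. The clock and signal coordinates of $x$ vary with $\Delta$ by only $O(\kappa)$. Hence $V_{\hat\pi}(i)$ varies with $\Delta$ by $O(\vartheta)$, which gives (i) for small $\vartheta$.

For (ii), let $E$ be the error of the coordinate $a_i^j$. Let $\pi^+$ and $\pi^-$ be perturbed policies that differ only in having $\Delta_i^j=+1$ and $\Delta_i^j=-1$. By symmetry, the mean increment of $a_i^j$ is $-c(n)/(2\delta)$ times the average, over the other signs, of

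$$V_{\pi^+}(i)-V_{\pi^-}(i)=G_{\pi^+}(i,i)\big[T_i(a_i^+,x(\pi^-))-T_i(a_i^-,x(\pi^-))\big].$$

This identity is (1) combined with (6). By (15), $U_i$ contributes $4\vartheta\delta^2E$ to the bracket, up to an error of $2\vartheta^2$. By Lemma 6(a) and (16), $T_i^0$ contributes at most $\vartheta\delta^2+\vartheta^2$ in absolute value.

If $|E|\ge\frac12$ and $\vartheta\le\delta^2/6$, the bracket therefore has the sign of $E$ and size at least $\vartheta\delta^2/2$. So $a_i^j$ moves toward its target, in the mean, by at least $\vartheta\delta c(n)/4$. The target moves by $O(\kappa^2)c(n)$. This proves (ii).

*Step 5: Conclusion.* Stop all errors at the first time one of them leaves $[-1,1]$. By (i) and Doob's inequality, their martingale parts all stay in $[-\frac1{10},\frac1{10}]$ with probability $1-O\big(\varepsilon'^2\sum c(n)^2\big)$. Choose $\varepsilon'$ so that this probability is at least $1-1/H$ and $\varepsilon'\sup_nc(n)\le\frac1{10}$.

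On this event no error leaves $[-1,1]$. Indeed, after its last visit to $[-\frac12,\frac12]$, an error gains at most $\frac1{10}$ in the first step. By (ii), it gains at most $\frac2{10}$ afterward.

Thus $\pi(n)$ remains within $\delta$ of a policy whose ratchet actions are $\gamma_i(t_n)$ and whose clock and signal actions are zero. At such a policy all $x_h$ vanish, so $U_i=0$ and (13) applies. Since $X$ is a Lipschitz function of the policy, Lemma 6(b) shows that $\pi(n)$ sweeps once $H$ is large. Lemma 7 completes the proof. ■

## VI. Conclusion

The smoothness that protects a deterministic actor against a small bias depends sharply on the dimension of the actions. For scalar actions, the $C^1$ hypothesis of [2] is enough, and the limiting residual is at most linear in the bias. For vector actions, the number of derivatives must grow almost linearly with the number of states, and the SPSA actor itself can fail at any prescribed finite smoothness.

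We have not removed the factor $\log s$ between the two bounds of Theorem 2, nor determined how the best constant in Theorem 1 grows with $s$. The examples of Theorem 3 are built for the given step sizes and use specially chosen initial policies, so they do not say how often such failures occur.
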